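# Faithful inheritance is asymptotically minimax among finite-state inheritance systems under linear fitness trade-offs

Claude

*Autonomous unpublished manuscript*

**In a changing environment, a lineage under selection can fall behind the best fixed mixture of types at a constant rate. McGee et al. bounded this regret and compared their bound across learning rates. We ask how far any mechanism of inheritance could reduce it. We consider infinite asexual populations with $N$ heritable states, finitely many types and conditions, positive fitnesses, and no cues about the current condition. An offspring's state may depend, through any fixed rule, on its parent's state, type, and environment. We prove that the least worst-case regret per generation is of order $N^{-2/d}$, where $d\ge1$ is the dimension of the fitness trade-off. For linear trade-offs of full rank, we determine the leading constant as $N\to\infty$ in terms of the thinnest covering of space by spheres. Selection among faithfully inherited bet-hedging strategies attains this constant, so no scheme of mutation, switching, or Lamarckian feedback in this class improves on it. For the same trade-offs, if conditions are instead drawn independently from an unknown distribution, blind mutation achieves a strictly smaller constant.**

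natural selection | regret | inheritance systems | bet-hedging | universal prediction

A lineage pays for adaptation in forgone growth. Kimura related this shortfall to the information that selection acquires (1), and McGee et al. (2) recast it as regret: the deficit in log growth relative to the best fixed composition in hindsight. For arbitrary environmental change, they proved

$$\tilde R^T\le D(\tilde{\mathbf p}^T\|\mathbf p^0)+c\tilde L^T,\qquad c=\frac{\ell_{\max}}{1-e^{-\ell_{\max}}}-1. \tag{1}$$

Here $\tilde R^T$ is the regret after $T$ generations, $D$ is the Kullback–Leibler divergence, $\mathbf p^0$ and $\tilde{\mathbf p}^T$ are the initial and hindsight-optimal compositions, $\tilde L^T$ is the latter's mismatch load, and $\ell_{\max}$ bounds a type's loss in one generation. They also showed that selection's learning rate gives the smallest bound in their family when $\tilde L^T$ is large.

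The last term of Eq. 1 can grow linearly with time, and comparing upper bounds does not tell us whether another process could avoid it. Organisms have many candidates. They hedge their bets (3), switch phenotypes (4, 5), and transmit states induced by experience (6, 7). Feedback from a parent's phenotype can even tune a bet-hedging strategy to an unknown environment (8).

We compare all such mechanisms that use a given number of heritable states and a fixed rule of transmission from parent to offspring. We first compute the regret rate of selection and find the order of the best attainable rate. We then show that, for linear trade-offs of full rank and many states, selection with faithful inheritance attains the best leading constant. Finally, we show that this optimality fails in independently drawn environments.

> **Significance.** A population with a limited repertoire of heritable states could use them to record its ancestors' experience. Alternatively, it could assign each state a fixed strategy and leave the learning to selection. We prove that for asexual populations with many states and linear fitness trade-offs, the second design is asymptotically unbeatable in the worst case. This gives a precise sense in which selection is an optimal learning process, even when compared with Lamarckian alternatives.

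## Inheritance Systems as Learning Processes

We use the Population versus Environment game of ref. 2. There are $n$ types and $k$ conditions, and type $i$ has fitness $W_{ij}>0$ in condition $j$. In generation $t$, conditions are distributed among individuals according to $x^t$. The fitness vectors of fixed compositions form the polytope $\mathcal P$, the convex hull of the rows of $W$.

An **inheritance system** has $N$ states with positive initial frequencies $q^0$. An individual in state $s$ develops type $i$ with probability $p_{si}$. If it then meets condition $j$, each offspring receives state $s'$ with probability $K(s'\mid s,i,j)$. The lineage's cumulative growth factor is

$$\Gamma^T=q^0M(x^0)\cdots M(x^{T-1})\mathbf 1, \tag{2}$$

where $M(x)=\sum_jx_jM_j$ and $M_j(s,s')=\sum_ip_{si}W_{ij}K(s'\mid s,i,j)$.

The rule $K$ is arbitrary, but it does not depend on time or on the rest of the population. The system is **faithful** if offspring always keep the parental state. State frequencies then follow replicator dynamics, with fitness vectors $v_s=\sum_ip_{si}W_{i\cdot}\in\mathcal P$. The model of ref. 2 is the faithful system with one state per type.

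Hindsight regret is

$$\tilde R^T=\max_{v\in\mathcal P}\sum_{t<T}\log(v\cdot x^t)-\log\Gamma^T. \tag{3}$$

The **worst-case rate** of a system is the supremum of $\limsup_T\tilde R^T/T$ over environmental sequences. We call a sequence *pure* if each generation has a single condition. The **i.i.d. rate** is the supremum over distributions $\theta$ of $\limsup_T\mathbb E\tilde R^T/T$ for pure sequences drawn independently from $\theta$.

Among systems with at most $N$ states, let $r_N$ and $r_N^{\rm iid}$ be the infima of these two rates. Let $r_N^{\rm sel}$ be the infimum of the worst-case rate over the faithful ones. Since $\tilde R^T/T$ is bounded,

$$r_N^{\rm iid}\le r_N\le r_N^{\rm sel}.$$

## No Learning Rate Lowers the Regret Rate of Selection

If conditions occur with frequencies $\theta$, the best state trails the best composition by

$$\Delta(\theta)=\max_{v\in\mathcal P}\theta\cdot\log v-\max_s\theta\cdot\log v_s.$$

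**Proposition 1** (*Appendix A*). *The worst-case and i.i.d. rates of a faithful system both equal $\max_\theta\Delta(\theta)$. If its states are instead reweighted by Multiplicative Weights Updating with learning rate $\eta$, both rates are unchanged for $0<\eta\le1$ and are no smaller for $\eta>1$.*

The constant in Eq. 1 is also sharp. Let each of $n$ types have fitness $e^{-\ell_{\max}}$ in its own unfavorable condition and fitness 1 otherwise, and cycle through the $n$ conditions. In the long run, selection incurs load $\ell_{\max}/n$ per generation. The optimal, uniform composition incurs $-\log[1-(1-e^{-\ell_{\max}})/n]$. Thus $\tilde R^T/\tilde L^T\to c$ as first $T$ and then $n$ tend to infinity.

Lower regret rates must therefore come from changing the states or the way they are inherited.

## Regret Is Limited by the Number of Heritable States

Call a face of $\mathcal P$ (possibly $\mathcal P$ itself) *efficient* if it is the set of maximizers of $\lambda\cdot v$ for some strictly positive vector $\lambda$. The **trade-off dimension** $d$ is the largest dimension of an efficient face.

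**Theorem 1** (*Appendix B*). *For every positive fitness matrix with $d\ge1$, there are constants $c_1,c_2>0$ such that, for all $N$,*

$$c_1N^{-2/d}\le r_N^{\rm iid}\le r_N\le r_N^{\rm sel}\le c_2N^{-2/d}. \tag{4}$$

Since $\tilde L^T\le\ell_{\max}T$, any guarantee $\tilde R^T\le C+c'\tilde L^T$ for an $N$-state system requires $c'\ge c_1N^{-2/d}/\ell_{\max}$. When $d\ge1$, no inheritance system can remove the load term from Eq. 1.

## The Worst-Case Optimality of Faithful Inheritance

Theorem 1 leaves room for an elaborate mechanism to beat selection by a large constant factor. We now exclude this for a standard class of fitness matrices.

We say that $W$ has a **linear trade-off of full rank** if it has rank $k\ge2$ and $W\lambda=\mathbf 1$ for some strictly positive $\lambda$. For square matrices, this is equivalent to $d=k-1$. An example has one specialist per condition, with $W_{ii}=1$ and $W_{ij}=\alpha\in(0,1)$ otherwise.

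Multiplying column $j$ by $\lambda_j$ changes neither $\Delta$ nor regret on pure sequences. After this rescaling, $\mathcal P$ is a polytope of probability vectors of dimension $d=k-1$. We measure distances with the Fisher metric $\|u\|_\theta^2=\sum_ju_j^2/\theta_j$, in which $\mathcal P$ has volume

$$V=\int_{\mathcal P}\frac{d\theta_1\cdots d\theta_d}{\sqrt{\theta_1\cdots\theta_k}}.$$

Let $\mathcal N(\rho)$ be the least number of Fisher balls of radius $\rho$ that cover $\mathcal P$. The covering theorem for Jordan measurable subsets of Riemannian manifolds (9) gives

$$\mathcal N(\rho)\sim\frac{\Theta_dV}{\omega_d\rho^d}\qquad(\rho\to0). \tag{5}$$

Here $\omega_d$ is the volume of the Euclidean unit ball, and $\Theta_d$ is the least density of a covering of $\mathbb R^d$ by equal balls.

**Theorem 2** (*Appendix D*). *For a linear trade-off of full rank, as $N\to\infty$,*

$$r_N\sim r_N^{\rm sel}\sim\frac12\left(\frac{\Theta_dV}{\omega_dN}\right)^{2/d}. \tag{6}$$

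For two specialists, this gives $r_N\sim(\pi-4\arctan\sqrt\alpha)^2/(8N^2)$. For three conditions, the optimal covering is hexagonal (10), and $r_N\sim V/(\sqrt{27}\,N)$.

The substance of Theorem 2 is the lower bound. It follows by extracting a covering from any system with low regret.

**Proposition 2** (*Appendix D*). *Fix a linear trade-off of full rank and $\varepsilon>0$. For all sufficiently small $r>0$, if an $N$-state system has $\limsup_T\tilde R^T/T\le r$ on every periodic pure sequence, then*

$$\mathcal N\big((1+\varepsilon)\sqrt{2r}\big)\le(1+\varepsilon)N. \tag{7}$$

The difficulty is that a state need not correspond to any one strategy, because its descendants can move among states in response to the environment. We test the system on sequences that look random over short intervals but have unusually accurate frequencies over blocks of about $1/(4r)$ generations. For most frequencies, successful lines of descent spend most of their time in a bounded number of states. So few states cannot suppress the Gaussian fluctuations of a block's frequencies. As a result, each state can account for only a ball of frequencies of radius about $\sqrt{2r}$, the same range that one faithful bet-hedger covers.

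## Mutation Helps in Random Environments

Faithful systems have the same rate in worst-case and i.i.d. environments. Other systems can distinguish the two problems.

**Theorem 3** (*Appendix E*). *For a linear trade-off of full rank,*

$$\limsup_{N\to\infty}\ r_N^{\rm iid}/r_N^{\rm sel}<1. \tag{8}$$

*This improvement can be achieved by blind mutation, with $K$ independent of type and condition.*

Selection does worst when the optimal strategy lies between available ones. Random fluctuations then favor each neighbor in turn, and rare mutation lets the lineage profit from these changes. Theorem 2 shows that this gain cannot be secured on every sequence. Theorem 3 shows, conversely, that testing a system on i.i.d. sequences cannot prove Theorem 2.

## Discussion

Table 1 summarizes our results. They support the view of McGee et al. (2) that selection is an efficient learner, through a lower bound on the actual regret of its competitors.

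**Table 1. Least regret per generation with $N$ heritable states**

| Fitness matrix | Environment | Faithful inheritance | Any inheritance system |
|---|---|---|---|
| Positive, $d\ge1$ | Worst-case or i.i.d. | Order $N^{-2/d}$ | Same order |
| Linear trade-off, full rank | Worst-case | Eq. 6 | Same leading constant |
| Linear trade-off, full rank | i.i.d. | Eq. 6 | Smaller by a constant factor |

The upper bounds for faithful systems use established ideas. Selection among fixed mixtures is a discretization of Cover's universal portfolio (11), an evolutionary reading also given in ref. 12. Quantization and packing arguments like those behind Theorem 1 are standard in universal coding (13). The comparison with $\eta<1$ is the familiar bound for diversity-weighted portfolios (14).

The closest lower bounds we know concern finite-memory prediction. For binary sequences under log loss, Meron and Feder proved bounds of order $N^{-4/5}$ for deterministic $N$-state machines and $N^{-1}$ for randomized ones (15); see also ref. 16. Those bounds do not apply to a population, which occupies all its states at once and stores information in their real-valued frequencies. In coding terms, Theorem 2 gives the optimal redundancy rate of a fixed hidden Markov model with emission laws in $\mathcal P$, measured against the memoryless sources in $\mathcal P$.

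Biological comparisons of inheritance systems usually assume a particular environmental process, and they often favor switching or induction (4–7). The reduction principle favors faithful transmission near equilibria in constant environments (17). Theorem 2 favors it under arbitrary change, by a minimax criterion.

Our theorem is asymptotic and does not assert exact optimality at a given $N$. We have not determined the constant for other trade-offs or for i.i.d. environments. The restriction to parent–offspring rules also matters: updates that use the population's mean fitness can achieve arbitrarily small regret rates with only $n$ weights (18).

## Appendix

We write pure sequences as words $w$ whose letters are conditions. Let $\hat\theta(w)$ be the vector of letter frequencies, $v(w)=\prod_tv_{w_t}$, and $P_\theta$ the i.i.d. law with marginal $\theta$. The Euclidean norm is $|\cdot|$.

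### A. Proof of Proposition 1

Let $q_*=\min_sq^0_s$. On a word of length $T$, the growth factor $\Gamma(w)=\sum_sq_s^0v_s(w)$ lies between $q_*\max_sv_s(w)$ and $\max_sv_s(w)$. Hence $\tilde R^T=T\Delta(\hat\theta)+O(1)$, which gives the i.i.d. rate. Also,

$$\Gamma(w)\ge q_*e^{-T\max\Delta}v(w)\qquad(v\in\mathcal P).$$

Both sides extend multilinearly to arbitrary $x^0,\dots,x^{T-1}$, which gives the worst-case rate.

With learning rate $\eta$, the weights are $q_s^t\propto q_s^0\prod_{u<t}(v_s\cdot x^u)^\eta$. For $\eta\le1$, growth in generation $t$ is at least $[\sum_sq_s^t(v_s\cdot x^t)^\eta]^{1/\eta}$. The product of these bounds telescopes and is at least $q_*^{1/\eta}$ times the growth factor under selection.

For any $\eta>0$, take $\theta$ at which exactly one of the distinct vectors $v_s$ maximizes $\theta\cdot\log v_s$. Under $P_\theta$, the weights concentrate on that vector, so expected regret per generation tends to $\Delta(\theta)$. Such $\theta$ are dense and $\Delta$ is continuous. ∎

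### B. Proof of Theorem 1

**Upper Bound.** Let $\theta$ be strictly positive and let $v^*$ maximize $\theta\cdot\log v$ on $\mathcal P$. The gradient $(\theta_j/v_j^*)_j$ defines an efficient face containing $v^*$. The linear Taylor term vanishes on that face, so for $v$ in it,

$$\theta\cdot\log v^*-\theta\cdot\log v\le C|v-v^*|^2, \tag{9}$$

where $C$ depends only on $W$. Taking an $\varepsilon$-net in every efficient face uses $O(\varepsilon^{-d})$ states and gives $\Delta\le C\varepsilon^2$, for all $\theta$ by continuity. Proposition 1 completes the bound.

**Systems as Sources.** Choose an efficient face $\Phi$ of dimension $d$. Rescale the columns so that $\sum_jv_j\le1$ on $\mathcal P$, with equality on $\Phi$. Then $\sum_jM_j$ is substochastic.

The system thus defines a *source*: a Markov chain $S_0,S_1,\dots$ that emits $Y_t=j$ and moves from $S_{t-1}=s$ to $S_t=s'$ with probability $M_j(s,s')$. It stops with any remaining probability. Writing $Q_s$ for its law from $s$, we have $\Gamma(w)=\sum_sq_s^0Q_s(w)$. Every word has positive probability from every state.

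**Lower Bound.** Suppose the i.i.d. rate is $r$. For $\theta\in\Phi$, let $F$ be the set of words of length $m$ with $|\hat\theta-\theta|\le\sqrt{2/m}$. Chebyshev's inequality gives $P_\theta(F)\ge1/2$. Put $g=\max_sQ_s(F)$.

For a word of $h$ blocks of length $m$, let $J(w)$ count its blocks in $F$. The Markov property gives $\sum_w\Gamma(w)g^{-J(w)}\le2^h$. By Jensen's inequality under $P_\theta$,

$$\mathbb E\tilde R^{hm}\ge\mathbb E\log\frac{P_\theta(w)}{\Gamma(w)}\ge\frac h2\log\frac1g-h\log2.$$

Therefore $g\ge e^{-2rm}/4$.

For some $c_0>0$ and every $m$, the face $\Phi$ contains at least $c_0m^{d/2}$ points at mutual distance at least $3/\sqrt m$. Their sets $F$ are disjoint, so their values of $g$ sum to at most $N$. Thus $c_0m^{d/2}e^{-2rm}\le4N$. Taking $m=\lceil(4eN/c_0)^{2/d}\rceil$ yields $r\ge1/(2m)$. ∎

### C. Gaussian Fluctuations in Sources with Few Effective States

From now on, the trade-off is linear of full rank and the rows of $W$ sum to one, so sources never stop. Let $e_j$ be the $j$th coordinate vector. Under $P_\theta$, the vector $e_{Y_t}-\theta$ has identity covariance in the space of zero-sum vectors with norm $\|\cdot\|_\theta$. Covariances refer to this space, and $Z$ is its standard Gaussian vector.

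**Lemma 1.** *Suppose a stationary source has countably many states, $S_0$ has finite entropy, and the letters have law $P_\theta$ with $\theta\in\mathcal P$. Put $\xi_b=b^{-1/2}\sum_{t=1}^b(e_{Y_t}-\theta)$. For every $\zeta>0$, with probability tending to one as $b\to\infty$,*

$$\operatorname{Cov}(\xi_b\mid S_0,S_b)\succ(1-\zeta)\,\mathrm{Id}.$$

*Proof.* The mutual information $\phi(b)=I(S_0;S_b)$ is nonincreasing, and $\psi(b)=I(S_b;Y_1,\dots,Y_b)$ is nondecreasing. Both are bounded by the entropy of $S_0$, so both converge.

Let $l=\lfloor b^{1/3}\rfloor$ and $Y'=(Y_{l+1},\dots,Y_{b-l})$. Since $Y'$ is independent of the last $l$ letters, the chain rule gives

$$I(S_b;Y')\le\psi(b-l)-\psi(l).$$

Data processing through $S_l$ gives

$$I(S_0;Y'\mid S_b)=I(S_0;Y',S_b)-\phi(b)\le\phi(l)-\phi(b).$$

Adding these shows that $I(S_0,S_b;Y')\to0$.

By Pinsker's inequality, outside a set of endpoint pairs of vanishing probability, the conditional law of $Y'$ is within $o(1)$ of $P_\theta$ in total variation. The omitted letters contribute $O(l/\sqrt b)=o(1)$ to $\xi_b$. Along any sequence of the remaining pairs, the conditional law of $\xi_b$ therefore converges weakly to that of $Z$.

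Finally, the least eigenvalue of a covariance is lower semicontinuous under weak convergence. This follows from Fatou's lemma applied to $\frac12\langle u_b,\xi_b-\xi_b'\rangle^2$, for convergent unit vectors $u_b$ and independent copies $\xi_b'$. ∎

For a block length $m$, define

$$X_t^\theta=m^{-1/2}\sum_{u=1}^t(e_{Y_u}-\theta).$$

The next lemma bounds the law of $X_m^\theta$ as though it contained an independent Gaussian summand. It plays a role like that of Hájek's convolution theorem in estimation (19).

**Lemma 2.** *Fix constants $H$ and $\Lambda$, and let $m\to\infty$ along a sequence. For each $m$, take a finite source with a given initial state and law $Q$, a point $\theta_m\in\mathcal P$, state weights $a_s\in(0,1]$ with $\sum_sa_s\le\Lambda$, and an event $G_m$. Suppose $\theta_m\to\theta$ and:*

1. *On $G_m$, $\ m^{-1}\sum_{t<m}\log(1/a_{S_t})\le H$.*
2. *Uniformly on $G_m$, the frequency of each fixed word $u$ in $Y_1\cdots Y_m$ tends to $P_\theta(u)$.*
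3. *The law of $X=X_m^{\theta_m}$ converges vaguely to a measure of total mass $\kappa$.*

*Then every smooth, compactly supported $f\ge0$ satisfies*

$$\limsup_m\mathbb E[f(X)1_{G_m}]\le\kappa f^*,\qquad f^*:=\sup_y\mathbb Ef(y+Z). \tag{10}$$

*Proof.* Pass to a subsequence attaining the limit superior. We may assume $Q(G_m)$ is bounded away from zero.

*Step 1: a stationary limit.* Number the states $1,2,\dots$ by decreasing weight, so that $a_s\le\Lambda/s$. Condition on $G_m$ and view the path from a uniformly random time $U<m$. Then $\mathbb E\log S_U\le H+\log\Lambda$, which gives tightness.

Along a subsequence, the finite-dimensional laws converge to those of a stationary process $P^*$. Its state has a finite logarithmic moment, hence finite entropy, and its letters have law $P_\theta$. We may also assume that every $M_j(s,s')$ converges to some $M_j^*(s,s')$.

Fix a finite path $\pi$ of states and letters that ends in $s$. The number of occurrences of $(\pi,j,s')$, minus $M_j(s,s')$ times the number of occurrences of $\pi$, is within $O(1)$ of a martingale with bounded increments. It is therefore $O(\sqrt m)$ in $L^2$, even conditionally on $G_m$. Hence

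$$P^*(\pi,j,s')=P^*(\pi)M_j^*(s,s').$$

So $P^*$ is a source with transitions $M^*$, and these sum to one at each state in its support. By Scheffé's lemma, the law of any fixed number of steps from such a state converges in total variation.

*Step 2: a skeleton.* Fix a small $\zeta>0$. Lemma 1 supplies $b$ and a finite set $\Pi$ of endpoint pairs with conditional covariance $\succ(1-\zeta)\mathrm{Id}$. We can take each pair to have positive $P^*$-probability, with total exceeding $1-\zeta^2$. By Step 1, the same covariance bound holds for these pairs in the $m$th source when $m$ is large.

For an offset $0\le t_0<b$, call the states $S_{t_0},S_{t_0+b},\dots$ up to time $m$ the *skeleton*. Averaging over offsets, choose $t_0$ so that, given $G_m$, the expected proportion of consecutive skeleton pairs outside $\Pi$ is at most $\zeta^2$. Call a skeleton *good* if that proportion is at most $\zeta$. By Markov's inequality, $G_m$ occurs with a bad skeleton with probability at most $\zeta$.

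*Step 3: conditional independence.* Now drop the conditioning on $G_m$ and condition only on a good skeleton. The segments between skeleton times are independent. Up to an error $O(b/\sqrt m)$, the vector $X$ is thus a sum of at most $m/b$ independent vectors of size $O(b/\sqrt m)$. For large $m$, their total covariance lies between $(1-2\zeta)\mathrm{Id}$ and $O(b)\mathrm{Id}$.

Replace these vectors one at a time by Gaussians with the same means and covariances. By Taylor's theorem, this changes the expectation of $f$ by $O(b^2/\sqrt m)$. The resulting Gaussian has $\sqrt{1-2\zeta}\,Z$ as an independent summand, so

$$\mathbb E[f(X)\mid\text{skeleton}]\le f^*+O(\zeta)+o(1).$$

Take $R$ large. If the conditional mean of $X$ has length above $R/2$, Chebyshev's inequality bounds this expectation by $O(b/R^2)$. Otherwise, it gives $|X|\le R$ with conditional probability $1-O(b/R^2)$. Averaging over skeletons yields

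$$\mathbb E[f(X)1_{G_m}]\le f^*Q(|X|\le R)+O(\zeta+b/R^2)+o(1).$$

Let $m\to\infty$, then $R\to\infty$, then $\zeta\to0$. ∎

### D. Proofs of Proposition 2 and Theorem 2

We may assume $\varepsilon<1/3$. Put $m=\lfloor1/(4r)\rfloor$, and fix $\delta>0$ small in terms of $\varepsilon$ and $d$. The constants $A$, $H$, and $\Lambda$ below are chosen before $r$ and do not depend on the system.

Repeating a word $w$ of length $T$ a total of $h$ times gives growth at most $[\max_sQ_s(w)]^h$. The hypothesis on periodic sequences therefore implies

$$\sum_sQ_s(w)\ge e^{-rT}P_\theta(w)\qquad\text{for all }w\text{ and all }\theta\in\mathcal P. \tag{11}$$

**Test Words.** Let $F_\theta$ consist of the words of length $m$ such that:

- $\|X_m^\theta\|_\theta\le\delta$;
- $\max_{t\le m}|X_t^\theta|\le A$;
- every word $u$ of length at most $\log m$ occurs with frequency within $m^{-1/4}$ of $P_\theta(u)$.

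Put $\gamma=(2\pi)^{-d/2}\omega_d\delta^d$. Under $P_\theta$, the first condition holds with probability at least $\gamma e^{-\delta^2/2}-o(1)$, by the central limit theorem. The second fails with probability at most $A^{-2}$, by Doob's inequality. The third fails with probability $o(1)$, because the variances of the frequencies of all words of length $l$ sum to $O(l/m)$. These estimates are uniform on $\mathcal P$. Choose $A$ so that $P_\theta(F_\theta)\ge(1-\delta)\gamma$ for large $m$.

**Every Frequency Is Served by a State.** Define $a_s(\theta)=Q_s(|X_m^\theta|\le3A)>0$. Call a block *tame* if

$$m^{-1}\sum_{t<m}\log\big(1/a_{S_t}(\theta)\big)\le H.$$

Let $G_\theta$ be the event that the block is tame and its word is in $F_\theta$. We say that $s$ *serves* $\theta$ if

$$Q_s(G_\theta)\ge(1-2\delta)e^{-1/4}\gamma. \tag{12}$$

We claim that, for a suitable $H$, every $\theta\in\mathcal P$ is served. Let $E_h$ be the event that the first $h+1$ blocks lie in $F_\theta$. By Eq. 11,

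$$\sum_sQ_s(E_h)\ge\beta^{h+1},\qquad\beta=(1-\delta)e^{-1/4}\gamma.$$

On $E_h$, any $m$ consecutive letters in these blocks have centered, normalized sum of length at most $3A$. The Markov property gives, for each $0\le t<m$,

$$\mathbb E_s\Big[1_{E_h}\prod_{i<h}\frac1{a_{S_{t+im}}(\theta)}\Big]\le1.$$

Averaging over $t$ and using the arithmetic–geometric mean inequality,

$$\mathbb E_s\Big[1_{E_h}\exp\Big(\frac1m\sum_{t<hm}\log\frac1{a_{S_t}(\theta)}\Big)\Big]\le1.$$

Fix $0<\sigma<1/2$. The probability that $E_h$ occurs and more than $\sigma h$ of the first $h$ blocks are not tame is then at most $e^{-\sigma Hh}$.

Let $g=\max_sQ_s(G_\theta)$, and let $\mathsf h$ denote binary entropy. A union bound over the positions of the untame blocks shows that the rest of $E_h$ has probability at most $e^{\mathsf h(\sigma)h}g^{(1-\sigma)h}$. Sum over $s$, take $h$th roots, and let $h\to\infty$:

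$$\beta\le\max\{e^{-\sigma H},\ e^{\mathsf h(\sigma)}g^{1-\sigma}\}.$$

Choosing $\sigma$ small and then $H$ large proves the claim.

**Few Frequencies Are Crowded.** Call $\theta$ *crowded* if $\sum_sa_s(\theta)>\Lambda$. Take a maximal set of crowded points at mutual Fisher distance above $\sqrt{2r}$. Their spacing is at least a constant times $m^{-1/2}$, so any word satisfies $|X_m^\theta|\le3A$ for at most a constant number $C_A$ of them.

Summing $a_s(\theta)$ over these points and all states shows that there are at most $C_AN/\Lambda$ points. With $\Lambda=C_A/\varepsilon$, the crowded set is covered by at most $\varepsilon N$ balls of radius $\sqrt{2r}$.

**Each State Serves at Most One Ball.** Let $C_s$ be the set of uncrowded points served by $s$. To prove Proposition 2, it remains to show that, for small $r$, each $C_s$ lies in a Fisher ball of radius $(1+\varepsilon)\sqrt{2r}$.

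Suppose this fails along a sequence of systems and states with $r\to0$. Choose $\theta_m\in C_s$. Pass to a subsequence on which $\theta_m\to\theta$ and the law of $X_m^{\theta_m}$ under $Q_s$ converges vaguely, with limiting mass $\kappa$.

Take a smooth function $0\le\chi\le1$ that equals 1 on $\|x\|_\theta\le\delta+\delta^2$ and vanishes outside $\|x\|_\theta\le\delta+2\delta^2$. Since the Gaussian density is Lipschitz,

$$\mathbb E\chi(y+Z)\le\gamma\big(e^{-\|y\|_\theta^2/2}+O(\delta)\big), \tag{13}$$

with an implied constant depending only on $d$.

Apply Lemma 2 with $G_m=G_{\theta_m}$, weights $a_\cdot(\theta_m)$, and $f=\chi$. Eqs. 12 and 13 give $\kappa\ge e^{-1/4}-O(\delta)>1/2$. Thus more than half the mass of $\hat\theta$ under $Q_s$ lies within $O(m^{-1/2})$ of $\theta_m$.

The same argument applies along a subsequence to any other choice $\theta_m'\in C_s$, so $\sqrt m\,|\theta_m'-\theta_m|$ cannot tend to infinity. The sets $\sqrt m\,(C_s-\theta_m)$ are therefore uniformly bounded. Along a further subsequence, their closures converge in Hausdorff distance to a compact set $C$. Since $2rm\to1/2$, the smallest $\|\cdot\|_\theta$-ball containing $C$ has radius

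$$R\ge(1+\varepsilon)/\sqrt2.$$

The center of this ball is a convex combination $z=\sum_{i=0}^d\mu_ix_i$ of points $x_i\in C$ on its boundary. If $R\le1$, Hoeffding's lemma gives, for every $y$,

$$\sum_i\mu_ie^{-\|x_i-z-y\|_\theta^2/2}
=e^{-(R^2+\|y\|_\theta^2)/2}\sum_i\mu_ie^{\langle x_i-z,\,y\rangle_\theta}
\le e^{-R^2/2}.$$

If $R>1$, shrinking all distances by the factor $R$ bounds the sum by $e^{-1/2}$. In either case it is at most $e^{-(1+\varepsilon)^2/4}$.

Choose $\theta_m^i\in C_s$ with $\sqrt m\,(\theta_m^i-\theta_m)\to x_i$. Apply Lemma 2 with

$$G_m=\bigcup_iG_{\theta_m^i},\qquad f(x)=\sum_i\mu_i\chi(x-x_i),$$

and weights $\max_ia_\cdot(\theta_m^i)$, whose sum is at most $(d+1)\Lambda$. For large $m$, we have $\chi(X_m^{\theta_m}-x_i)=1$ on $G_{\theta_m^i}$. Eqs. 10, 12, and 13 now give

$$(1-2\delta)e^{-1/4}\le e^{-(1+\varepsilon)^2/4}+O(\delta).$$

This is false for small $\delta$, which proves Proposition 2. ∎

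**Proof of Theorem 2.** By Theorem 1, $0<r_N\to0$. Apply Proposition 2 with $r=(1+\varepsilon)r_N$, use Eq. 5, and let $\varepsilon\to0$. This gives the lower bound in Eq. 6.

For the upper bound, note that $\Delta(\theta)=\min_sD(\theta\|v_s)$ when $\theta\in\mathcal P$. Also, uniformly on $\mathcal P$ as the Fisher distance tends to zero,

$$D(\theta\|v)=\tfrac12(1+o(1))\operatorname{dist}(\theta,v)^2. \tag{14}$$

Take nets, with mesh a small constant times $\rho$, in each proper face of $\mathcal P$ and in the part of $\mathcal P$ within $3\rho$ of its boundary. These $O(\rho^{1-d})$ *boundary states* ensure $\Delta(\theta)\le\rho^2/8$ in that layer. By Eq. 9 and continuity, they also ensure it outside $\mathcal P$. Indeed, by full rank, the face used in Eq. 9 is proper unless $\theta=v^*$.

Add the centers of an optimal $\rho$-covering that lie in $\mathcal P$. Their balls cover the rest of $\mathcal P$. The resulting faithful system has at most $(1+o(1))\mathcal N(\rho)$ states and, by Proposition 1, rate at most $(1+o(1))\rho^2/2$. Eq. 5 completes the proof. ∎

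### E. Proof of Theorem 3

Fix a small $\varepsilon>0$, let $\rho\to0$, and put $r=\rho^2/2$. At scale $\rho$, Fisher distances are Euclidean up to $o(\rho)$.

**The System.** Start from an optimal covering of radius $(1-\varepsilon^2)\rho$. Thin its centers to a maximal $\varepsilon^2\rho$-separated subset, and retain those in $\mathcal P$. Every point of $\mathcal P$ farther than $\rho$ from the boundary is within $\rho$ of a retained center. Add the boundary states of Appendix D, inherited faithfully. This uses at most $(1+O(\varepsilon^2))\mathcal N(\rho)$ states.

Each center has at most $\nu=O(\varepsilon^{-2d})$ others within $3\rho$. Let it mutate to each of them with probability $u=\varepsilon^2r/\nu$. We show that the i.i.d. rate is at most $(1-\varepsilon)r$. Eqs. 5 and 6 then give

$$\limsup_Nr_N^{\rm iid}/r_N^{\rm sel}\le(1-\varepsilon)(1+O(\varepsilon^2))<1.$$

Under $P_\theta$, the expected benchmark in Eq. 3 is $T\max_{v\in\mathcal P}\theta\cdot\log v+o(T)$. We may bound $\Gamma^T$ below by counting only selected lines of descent.

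If $\theta$ is outside $\mathcal P$ or within $3\rho$ of its boundary, a boundary state gives rate at most $r/4$. If $\theta\in\mathcal P$ is within $(1-\varepsilon)\rho$ of a center, the unmutated line gives rate at most

$$[(1-\varepsilon)^2+2\varepsilon^2+o(1)]\,r\le(1-\varepsilon)r.$$

**Frequencies Between Centers.** In the remaining case, choose a center $v$ within $\rho$ of $\theta$. Move $4\varepsilon\rho$ from $\theta$ directly away from $v$, and choose a center $v'$ within $\rho$ of the new point.

The angle between $v$ and $v'$ at $\theta$ exceeds $60^\circ$. Otherwise $v'$ would be at distance at least $(1-\varepsilon+2\varepsilon-o(1))\rho>\rho$ from the new point. So both centers are within $(1+4\varepsilon)\rho$ of $\theta$, and their mutual distance lies between $\rho/2$ and $3\rho$.

Divide time into periods, each consisting of a buffer of $B=\lceil1/r\rceil$ generations and a window of $\lceil1/(\varepsilon r)\rceil$ generations. Count the lines that start in $v$ and spend each window in whichever of $v,v'$ grows more during it. In each buffer, these lines mutate once if a change is needed and otherwise do not mutate. We bound their expected log loss per period relative to the fitness vector $\theta$.

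- *Avoiding mutation* in the required generations costs $O(\varepsilon)$.
- *A buffer* with a change has $B$ possible mutation times. Its letters are independent of the windows that determine its endpoints. By the arithmetic–geometric mean inequality, any buffer therefore costs at most $\log(1/(uB))+O(1)=O(\log(1/\varepsilon))$.
- *A window* costs $\min(L,L')$, where $L$ and $L'$ are the losses of the two centers. By Eq. 14, each has mean at most $1/\varepsilon+O(1)$. Their difference is a sum of independent terms of size $O(\rho)$, with variance at least $(1-o(1))/(2\varepsilon)$. The Berry–Esseen theorem gives $\mathbb E|L-L'|\ge2c_3/\sqrt\varepsilon$ for an absolute constant $c_3>0$. Hence $\mathbb E\min(L,L')\le1/\varepsilon-c_3/\sqrt\varepsilon+O(1)$.

For small $\varepsilon$, the total loss per period is at most

$$1/\varepsilon-c_3/\sqrt\varepsilon+O(\log(1/\varepsilon))\le1/\varepsilon-1.$$

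A period lasts at least $1/(\varepsilon r)$ generations, so the rate is at most $(1-\varepsilon)r$. ∎
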